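\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
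\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}

\title{Even Exponents and the Matrix-Vector Complexity\\ of Schatten Packing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schatten-$p$ packing asks for the convex combination of $n$ positive semidefinite $d\times d$ matrices that has the least Schatten-$p$ norm. For fixed odd $p$ and fixed accuracy, the width-independent solver of Jambulapati, Li and Tian uses polylogarithmically many matrix-vector queries. They left the other exponents open. We show that in this query model the restriction to odd $p$ is necessary. For every fixed even $p$, an adaptive randomized algorithm needs $\Omega((d/\log d)^{1/(2p+1)})$ queries to reach a small constant accuracy, with $n=\poly(d)$. This holds although the objective at any given point can be estimated with $O(1)$ queries. The bound is tight up to logarithmic factors, and it disappears if the algorithm may multiply by factors of the input matrices. For noninteger $p>1$, the same construction gives the same bound even with access to factors. This determines the dependence on dimension, up to logarithmic factors, for every fixed $p>1$ in both models.
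\end{abstract}

\section{Introduction}

We study how the cost of a packing semidefinite program depends on the arithmetic nature of its exponent.

\textbf{The problem: Schatten packing.} Given positive semidefinite $\bA_1,\dots,\bA_n\in\R^{d\times d}$ and $p>1$, let
\begin{equation}\label{eq:packing}
\opt:=\min_{w\in\Delta^n}\norm{\cA(w)}_p,\qquad \cA(w):=\sum_{i}w_i\bA_i .
\end{equation}
Here $\Delta^n$ is the simplex and $\norm{\cdot}_p$ is the Schatten norm. An \emph{$\eps$-solution} is a point of $\Delta^n$ with value at most $(1+\eps)\opt$. Jambulapati, Li and Tian \cite{JLT20} introduced this problem as a tool for robust principal component analysis, and solved it in $O(p\eps^{-1}\log(nd/\eps))$ iterations. When $p$ is an odd integer, they implement an iteration with $O(p\eps^{-2}\log(nd/\eps))$ matrix-vector products. They adopt odd $p$ as a simplification, and leave even and noninteger $p$ as an open direction \cite[Section 4.3]{JLT20}.

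The even case looks harmless. For any integer $p$ we have $\norm{\cA(w)}_p^p=\E\, g^\top\cA(w)^pg$ for a standard Gaussian vector $g$, so $O(p\eps^{-2})$ products estimate the objective. The iteration count does not depend on parity either. We show that parity nevertheless changes the complexity from polylogarithmic to polynomial.

\textbf{The model: matrix-vector queries.} We consider two kinds of access.
\begin{itemize}
\item A \emph{matrix-vector query} submits any $(w,u,v)\in\R^n\times\R^d\times\R^d$. It receives $\cA(w)v$ and the $n$ numbers $u^\top\bA_iv$.
\item Suppose $\bA_i=\bB_i\bB_i^\top$, and let $\bB=[\bB_1\cdots\bB_n]$. A \emph{factored query} submits $(y,v)$ and receives $\bB y$ and $\bB^\top v$.
\end{itemize}
The first kind suffices for the iterations of \cite{JLT20}, and contains the usual primitives of matrix-free semidefinite programming \cite{YTFUC21}. Three factored queries simulate one matrix-vector query. Algorithms may be adaptive and randomized, work with exact real numbers, and have unlimited computation. They must succeed with probability $\frac23$ on every instance.

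\subsection{Previous work}

\textbf{Width-independent solvers.} For $p=\infty$, width-independent solvers appear in \cite{JY11,ALO16,PTZ16}. The latter two assume that factorizations of the constraints are available, and \cite{JLLPT20} observed that this assumption can be dropped. Our results show that for even $p$ it cannot be dropped in the query model. The method of \cite{JLT20} for finite $p$ builds on the linear programming solver of \cite{MRWZ16}. Diakonikolas and Kornowski \cite{DK26} recently showed that the deterministic matrix-vector complexity of packing linear programs is $\eps^{-1}$ up to logarithmic factors. That result concerns the accuracy. We know of no earlier lower bound for \eqref{eq:packing} with integer $p$ that grows polynomially in the dimension at fixed accuracy.

\textbf{Matrix-vector complexity.} Adaptive lower bounds have been obtained by conditioning Gaussian ensembles on past queries \cite{SER18,BHSW20}, and by reducing to block Krylov methods \cite{CDLLN23,BN23,DEM26}. We use the conditioning arguments from both lines of work. The Krylov reduction replaces $K$ queries by about $K^2$ vectors, a loss we need to avoid in order to get a tight exponent.

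On the algorithmic side, deflation combined with polynomial approximation is a known way to treat nonpolynomial matrix functions \cite{AL86,MNSUW18,BJMMR25}, and our upper bound uses it. Parity also matters for estimating Schatten norms in a stream \cite{LW16}. There the even exponents are the easier ones, and the difficulty lies in evaluating the norm. Hardness of evaluation cannot explain our main theorem.

\subsection{Our results}

\textbf{Even exponents.} Our main result is the following.

\begin{theorem}\label{thm:even}
For every even $p\ge2$ there are constants $\eps_p,c_p,C_p>0$ such that the following holds for all large $d$ and some $n\le d^{C_p}$. Any algorithm that finds an $\eps_p$-solution of \eqref{eq:packing}, or estimates $\opt$ within a factor $1+\eps_p$, makes at least
\[c_p\,(d/\log d)^{1/(2p+1)}\]
matrix-vector queries in the worst case. This holds even if all but one of the $\bA_i$ have rank one.
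\end{theorem}

For example, $p=2$ requires about $d^{1/5}$ queries and $p=4$ about $d^{1/9}$, while polylogarithmically many suffice for $p=3$.

\textbf{The remaining cases.} For noninteger $p$ a polynomial bound is less surprising, since the known methods for evaluating the objective already use polynomially many products. Our construction covers this case after changing one parameter.

\begin{theorem}\label{thm:nonint}
For every noninteger $p>1$ the conclusion of Theorem~\ref{thm:even} holds, even for factored queries.
\end{theorem}

Both bounds are attained by combining the solver of \cite{JLT20} with standard Krylov techniques. The odd case of the next theorem is due to \cite{JLT20}.

\begin{theorem}\label{thm:upper}
Fix $p>1$. For $\eps\in(0,\frac12)$, one can find an $\eps$-solution and a $(1+\eps)$-estimate of $\opt$ with $d^{1/(2p+1)}\poly(\eps^{-1},\log(nd))$ matrix-vector queries. The factor $d^{1/(2p+1)}$ can be omitted if $p$ is odd, or if $p$ is even and factored queries are allowed.
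\end{theorem}

Thus, for small constant accuracy and $n$ a large polynomial in $d$, the complexity is as follows, up to factors polylogarithmic in $d$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
 & $p$ odd & $p$ even & $p$ noninteger\\\hline
matrix-vector queries & $1$ & $d^{1/(2p+1)}$ & $d^{1/(2p+1)}$\\
factored queries & $1$ & $1$ & $d^{1/(2p+1)}$
\end{tabular}
\end{center}
These are query bounds. They do not apply to algorithms that read the entries of the $\bA_i$; for $p=2$, such an algorithm can compute an exact gradient in linear time. We also make no claim about an oracle that returns all $n$ vectors $\bA_iv$ at once, or about large approximation factors.

\textbf{Where parity enters.} The hard instance has one high-rank constraint and many rank-one constraints, a few of which are slightly more useful than the rest. After a hidden rotation, the rank-one constraints are built from Gaussian vectors with covariance eigenvalues $x^2$. The high-rank constraint has eigenvalues proportional to $\beta^2x^2$ in the same basis, where $\beta$ takes finitely many values. Every vector that the algorithm forms is then a polynomial in $x$ and $\beta^2x^2$ applied to random vectors. Testing it against a rank-one constraint contributes one more factor of $x$.

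We place the useful information at tiny $x$. The rest of the spectrum is a \emph{mask}, which hides the terms of degree above $p$ in $x$. The visible terms have even degree at most $p-1$ in $\beta$. When $p$ is even this degree is at most $p-2$, so correlations between two vectors have degree at most $2p-4$. However, usefulness is measured by the gradient $(1+\beta^2)^{p-1}$, which has degree $2p-2$. This leaves room for a moment-matching construction in the style of \cite{LNS99}. Most of the work goes into showing that a mask of Schatten mass only $O(K\log K)$ withstands $K$ adaptive queries.

\section{Preliminaries}\label{sec:prelim}

\textbf{General notation.} Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $p$. Vectors have Euclidean norm $\norm{v}$, and $\circ$ is the entrywise product. The orthogonal projection onto a subspace $U$ is $\bP_U$.

\textbf{Matrices.} The singular values of $\bM$ are $s_1(\bM)\ge s_2(\bM)\ge\cdots$, padded with zeros. The nuclear, Frobenius and operator norms are $\norm{\bM}_1$, $\norm{\bM}_2$ and $\norm{\bM}_\infty$. We write $\ip{\bM}{\bX}=\Tr(\bM^\top\bX)$. The dual exponent of $p$ is $p^*$.

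\textbf{Distributions.} A \emph{Gaussian matrix} has independent $\Nor(0,1)$ entries. An $N\times N$ \emph{GOE matrix} is symmetric, with independent centered Gaussian entries of variance $1/N$ above the diagonal and $2/N$ on it. We use two standard facts.

\begin{fact}[see \cite{DS01,Ver18}]\label{fact:gauss}
Let $\bGam$ be an $a\times b$ Gaussian matrix with $a\ge b+2$. Its $b$ singular values lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$, and $\E\Tr(\bGam^\top\bGam)^{-1}=b/(a-b-1)$. An $N\times N$ GOE matrix has operator norm at most $3$ with probability $1-e^{-\Omega(N)}$.
\end{fact}

\begin{fact}[see \cite{SER18,BHSW20,CDLLN23}]\label{fact:cond}
Suppose independent random matrices are accessed by adaptive left and right products. Given the transcript, they are still independent, and each has the conditional law it would have if the queries had been fixed in advance. In particular:
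\begin{enumerate}
\item A Haar orthogonal matrix $\bO$ that is known on a subspace $E$ is a uniformly random isometry from $E^\perp$ to $(\bO E)^\perp$.
\item If $\bZ$ is Gaussian and $\bP_U\bZ$ and $\bZ\bP_V$ are known, then $\bP_{U^\perp}\bZ\bP_{V^\perp}$ is distributed as the same compression of a fresh Gaussian matrix.
\item If $\bG$ is GOE and $\bG\bP_V$ is known, then $\bP_{V^\perp}\bG\bP_{V^\perp}$ is distributed as the same compression of a fresh GOE matrix.
\end{enumerate}
\end{fact}

\section{Schatten packing via Gaussian sampling}\label{sec:upper}

We first sketch the proof of Theorem~\ref{thm:upper}, which explains the exponent. The details are in Appendix~\ref{app:upper}.

Scale the instance so that $\opt\approx1$, and run the multiplicative updates of \cite{JLT20} on the regularized matrix $\bM=d^{-1/p}\bI+\cA(w)$. An iteration needs all the numbers $\ip{\bA_i}{\bM^{p-1}}$ to small relative error. These are the means of $v^\top\bA_iv$ for $v\sim\Nor(0,\bM^{p-1})$, so it suffices to draw a few such vectors.

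For odd $p$, take $v=\bM^{(p-1)/2}g$. For even $p$, factored queries supply a sample from $\Nor(0,\bM)$, which we multiply by $\bM^{p/2-1}$. In the other cases we apply a fractional power of $\bM$. The $k$th eigenvalue of $\bM$ is at most about $k^{-1/p}$, so a Krylov method needs about $k+(d/k)^{1/(2p)}$ products. The best choice of $k$ gives $d^{1/(2p+1)}$.

\section{The hard instance}\label{sec:instance}

We prove Theorems~\ref{thm:even} and~\ref{thm:nonint} together. Let $m=\lceil p\rceil$. In the \emph{even case}, $p$ is even, the algorithm makes matrix-vector queries, and we set $L=2p-4$. In the \emph{noninteger case}, it makes factored queries, and we set $L=2m-2$.

\textbf{Matching moments.} Let $\varphi(\beta)=(1+\beta^2)^{p-1}$. On $[1,2]$, this function is not a polynomial of degree at most $L$. In the even case its degree is $L+2$. In the noninteger case, a nonzero polynomial solving $(1+\beta^2)\varphi'=2(p-1)\beta\varphi$ would vanish to order $p-1$ at $\sqrt{-1}$, which is impossible.

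Hence some divided difference of $\varphi$ of order $L+1$ is nonzero. This gives a set $\cB\subset[1,2]$ of $L+2$ points and numbers $(\sigma_\beta)_{\beta\in\cB}$ with
\begin{equation}\label{eq:moments}
\sum_{\beta\in\cB}\sigma_\beta\beta^j=0\quad(0\le j\le L),\qquad \sum_{\beta\in\cB}\sigma_\beta\varphi(\beta)<0 .
\end{equation}
The last sum is proportional to the derivative of $\sum_\beta(1+\beta^2+t\sigma_\beta)^p$ at $t=0$. After scaling $\sigma$ down, we therefore have $|\sigma_\beta|\le\frac12$ and, for some constant $\kappa\in(0,1)$,
\begin{equation}\label{eq:kappa}
\sum_\beta(1+\beta^2+\sigma_\beta)^p=(1-\kappa)^p\sum_\beta(1+\beta^2)^p .
\end{equation}
Finally, let $c=\sum_\beta\varphi(\beta)\big/\sum_\beta\beta^2\varphi(\beta)$.

\textbf{Cores and masks.} Let $K$ be a large power of two. A \emph{scale} is a number $\theta\in\{1,\frac12,\frac14,\dots,\frac1K\}$. Let $\theta_0$ be the largest scale that is at most $K^{-1/(2p)}$. Call a scale \emph{fine} if $\theta\le\theta_0$, and \emph{coarse} otherwise. For each $\beta\in\cB$, let $\bF_\beta$ be block diagonal with the following blocks.
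\begin{enumerate}
\item The \emph{core} is $K^{-1}\bI_D$, where $D=\lceil C_1K^{2p+1}\log K\rceil$ and $C_1$ is a large constant.
\item Each fine scale $\theta$ has a diagonal block. Its entries are the Chebyshev nodes $\theta\cos\frac{(2j-1)\pi}{2K+2}$, for $1\le j\le K+1$, each repeated $\lceil16\theta^{-2p}\rceil$ times.
\item Each coarse scale $\theta$ has a block $\theta\bG$, where $\bG$ is an independent GOE matrix of dimension $\lceil8K\theta^{-2p}\rceil$.
\end{enumerate}
The blocks of the last two types form the \emph{mask}. Let $\bF=\bigoplus_\beta\bF_\beta$ and $\bH=\bigoplus_\beta\beta\bF_\beta$. Their dimension is $d=\Theta(K^{2p+1}\log K)$. Let $\bJ$ be the diagonal matrix equal to $\sigma_\beta$ on the core of $\bF_\beta$ and to zero on the masks.

\textbf{The constraints.} Draw a Haar orthogonal matrix $\bO$ and a matrix $\bZ=[z_1\cdots z_n]\in\R^{d\times n}$, independently of each other and of $\bF$. The instance consists of the $n+1$ matrices
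\[\bA_0=c\,\bO\bH^2\bO^\top,\qquad \bA_i=(\bO\bF z_i)(\bO\bF z_i)^\top\quad(1\le i\le n).\]
Their factors are $\bB_0=\sqrt c\,\bO\bH\bO^\top$ and $\bB_i=\bO\bF z_i$. In the \emph{null} instance, $\bZ$ is Gaussian. In the \emph{planted} instance, a uniformly random set of $d^2$ columns is drawn from $\Nor(0,\bI+\bJ)$ instead.

Let $\bY\succeq0$ be diagonal, zero on the masks, and proportional to $\varphi(\beta)$ on the core of $\bF_\beta$, with $\norm{\bY}_{p^*}=1$. By the choice of $c$,
\begin{equation}\label{eq:nu}
\nu:=\ip{\bY}{\bF^2}=c\ip{\bY}{\bH^2}=\frac{c}{1+c}\cdot\frac{D^{1/p}}{K^2}\Big(\sum_\beta(1+\beta^2)^p\Big)^{1/p}.
\end{equation}
Call column $i$ \emph{cheap} if $z_i^\top\bF\bY\bF z_i<(1-\frac\kappa8)\nu$.

\begin{lemma}\label{lem:gap}
Let $C_1$ be large enough, and let $d^2\le n\le\poly(K)$.
\begin{enumerate}
\item With probability $1-o(1)$, the null instance has no cheap column and has $\opt\ge(1-\frac\kappa8)\nu$.
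\item With probability $1-o(1)$, the planted instance has $\opt\le(1-\frac\kappa2)\nu$.
\item Any point of the simplex with value at most $(1-\frac\kappa4)\nu$ puts weight at least $\frac\kappa8$ on cheap columns.
\end{enumerate}
\end{lemma}
\begin{proof}
If $w$ puts weight $\alpha$ on cheap columns, then
\[\norm{\cA(w)}_p\ge\ip{\bO\bY\bO^\top}{\cA(w)}\ge(1-\alpha)(1-\tfrac\kappa8)\nu.\]
This proves the third claim. For a standard Gaussian vector $z$, the ratio $z^\top\bF\bY\bF z/\nu$ is a convex combination of $|\cB|$ variables with law $\chi_D^2/D$. So $z$ is cheap with probability $e^{-\Omega(D)}$. A union bound and the display give the first claim.

For the second claim, put weight $\frac1{1+c}$ on $\bA_0$ and spread the rest evenly over the planted columns. By Fact~\ref{fact:gauss}, with probability $1-o(1)$,
\[\bO^\top\cA(w)\bO\preceq(1+o(1))\cdot\tfrac{c}{1+c}\big(\bH^2+\bF(\bI+\bJ)\bF\big).\]
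The right side is block diagonal. By \eqref{eq:kappa} and \eqref{eq:nu}, its restriction to the cores has norm $(1+o(1))(1-\kappa)\nu$. With probability $1-o(1)$, every mask block of scale $\theta$ contributes $O(K\theta^{-2p})$ eigenvalues of size $O(\theta^2)$. So the restriction to the masks has norm $O((K\log K)^{1/p})$, with a constant independent of $C_1$. Since $\nu=\Omega((C_1K\log K)^{1/p})$, this is at most $\kappa\nu/4$ for large $C_1$.
\end{proof}

The same estimates give $\max_i\norm{\bA_i}_\infty=O(d)$ and $\opt\ge\nu/3$ in both instances, with probability $1-o(1)$. The width is thus polynomial, and allowing logarithmic dependence on it would not evade our lower bounds.

\section{Polynomials computed by adaptive products}\label{sec:poly}

The oracle can be implemented by products with $\bO,\bO^\top,\bF,\bH,\bZ$ and $\bZ^\top$. For example, writing $w=(w_0,w')$,
\[\cA(w)v=\bO\Big(cw_0\bH^2\bO^\top v+\bF\bZ\big(w'\circ\bZ^\top\bF\bO^\top v\big)\Big),\qquad (u^\top\bA_iv)_{i\ge1}=(\bZ^\top\bF\bO^\top u)\circ(\bZ^\top\bF\bO^\top v).\]
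Call a vector a \emph{probe} if $\bZ^\top$ is applied to it. For either oracle, every probe has the form $\bF\bO^\top v$, where $v$ was submitted by the algorithm. This section shows that planted and ordinary columns look similar on the span of the probes.

\begin{proposition}\label{prop:leak}
There is a constant $C_3$, independent of $n$, with the following property. Run any algorithm making at most $K/10$ queries on the null instance, and let $U$ be the span of its probes. Then $\norm{\bP_U\bJ\bP_U}_2^2\le C_3\log K$ with probability at least $0.99$.
\end{proposition}

\subsection{Runs and symbols}

A \emph{run} on a random symmetric matrix starts from an independent Gaussian matrix $\bGam=[\gamma_1\cdots\gamma_K]$ and takes $K$ steps. A vector is \emph{known} if it is a linear combination of the $\gamma_j$ and the results of earlier steps. Each step multiplies a known vector by the matrix. Its coefficients may depend on $\bGam$, on the earlier results, and on independent auxiliary randomness.

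Known vectors carry \emph{symbols} in $\R[x]^K$. The symbol of $\gamma_j$ is the basis vector $e_j$, a step multiplies the symbol by $x$, and linear combinations are treated linearly.

In a run on the pair $(\bF,\bH)$, each step may apply either matrix, and a step with $\bH$ multiplies the symbol by $\beta x$. Symbols then lie in $\R[x,\beta]^K$. On the coordinates of $\bF_\beta$, a vector with symbol $q$ equals $\sum_jq_j(\bF_\beta,\beta)\gamma_j$, with $\gamma_j$ restricted to those coordinates. The restriction of such a run to a single block of $\bF$ is a run on that block, since the other blocks and the other rows of $\bGam$ can be counted as auxiliary randomness.

\begin{lemma}\label{lem:simulate}
An interaction of at most $K/10$ queries with the null instance can be generated by a run on $(\bF,\bH)$ in which every probe is known. The symbols of the probes contain only monomials $x^j\beta^l$ with $l<j$. In the even case, $l$ is also even.
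\end{lemma}
\begin{proof}
We sample the products with $\bO$ and $\bZ$ when they are needed, using Fact~\ref{fact:cond}. Let $E$ be the subspace on which $\bO$ has been revealed. Let $U$ and $V$ be the spans of the vectors to which $\bZ^\top$ and $\bZ$ have been applied. We maintain that $E$, $U$ and $\bZ V$ consist of known vectors.

To compute $\bO^\top v$, split $v$ along $\bO E$. The component in $\bO E$ maps into $E$. The other component maps to a uniformly random vector of the same length in $E^\perp$. We generate it by rescaling $\bP_{E^\perp}\gamma$, where $\gamma$ is the next unused column of $\bGam$. Similarly,
\[\bZ y=\bZ\bP_Vy+\bP_U\bZ\bP_{V^\perp}y+\bP_{U^\perp}\bZ\bP_{V^\perp}y .\]
The first two terms are already determined, and we generate the third as $\norm{\bP_{V^\perp}y}\,\bP_{U^\perp}\gamma$ for another unused column $\gamma$. Both $\bO^\top v$ and $\bZ y$ are thus known. The matrices $\bO$ and $\bZ^\top$ are applied only to known vectors, and we sample these products with auxiliary randomness. A query uses at most three columns of $\bGam$ and five steps. We pad the run with trivial steps.

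By induction, every vector in $E+U+\bZ V$ has a symbol that is a polynomial in $x$ and $\beta x$. In the even case $\bH$ occurs only through $\bH^2$, so the symbol is a polynomial in $x$ and $\beta^2x^2$. A probe is $\bF$ times such a vector.
\end{proof}

Each symbol has degree at most $K$. We need the stronger fact that determinants of many symbols obey the same bound. In linear systems theory, this is the usual bound on the McMillan degree of a transfer matrix \cite{Kai80}.

\begin{lemma}\label{lem:minors}
If the columns of $\bQ(x)$ are symbols from a run on one matrix, then every minor of $\bQ$, of any size, has degree at most $K$.
\end{lemma}
\begin{proof}
Let $\bX(x)$ list the symbols of the $K$ starting vectors and the $K$ results. Then $\bX=[\bI\ \ 0]+x\bX\bC$, where $\bC$ is strictly upper triangular and has at most $K$ nonzero columns. Hence $\bX=[\bI\ \ 0](\bI-x\bC)^{-1}$. Since $\det(\bI-x\bC)=1$, Jacobi's identity shows that each minor of the inverse is, up to sign, a minor of $\bI-x\bC$. These have degree at most $K$. The Cauchy--Binet formula extends the bound to linear combinations of the columns of $\bX$.
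\end{proof}

\subsection{What the mask enforces}

On a fine block, each eigenvalue has multiplicity at least $16K$, so the length of a vector directly controls its symbol. Coarse blocks are too small for this argument, and we use the following bound instead.

\begin{lemma}\label{lem:goe}
Consider a run on an $N\times N$ GOE matrix, with $N\ge8K$ and $K\ge2$. Almost surely, each known vector has a unique symbol. For $x\in[-1,1]$, let $\bPhi(x)\in\R^{K\times N}$ send each known vector to the value of its symbol at $x$, and vanish on the orthogonal complement of the known vectors. Then at the end of the run,
\[\E\log\det\Big(\bI+\frac1K\bPhi(x)\bPhi(x)^\top\Big)\le3+\frac{40K^2}{N}.\]
\end{lemma}

The proof tracks a matrix version of the quadratic form conserved by the Chebyshev recurrence. The next proposition is deterministic. It turns control on the mask into a bound on the high-degree terms at the core.

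\begin{proposition}\label{prop:taylor}
Let $\bQ(x)$ be a real polynomial matrix with $K$ rows and at most $K$ columns, and let $C_2$ be a constant. Suppose that:
\begin{enumerate}
\item[(a)] every minor of $\bQ$ has degree at most $K$;
\item[(b)] $\frac1\theta\int_{-\theta}^\theta\bQ(x)^\top\bQ(x)\,dx\preceq(K\theta)^{2m}\bI$ for every fine scale $\theta$;
\item[(c)] the function $\Upsilon(x)=\log\det(\bI+K^{-2m-2}\bQ(x)\bQ(x)^\top)$ satisfies
\[\int_{\theta_0<|x|<1}\frac{\Upsilon(x)}{x^2\sqrt{1-x^2}}\,dx\le C_2K.\]
\end{enumerate}
Let $\bT$ consist of the terms of $\bQ$ of degree at most $m$. Then $\norm{\bQ(1/K)-\bT(1/K)}_2=O(1)$.
\end{proposition}

The idea is that, by (a), any $r$ columns share a total degree of $K$. This forces the $r$th singular value of the remainder to be $O(1/r)$ for $r$ up to $\sqrt K$. Both proofs are in Appendix~\ref{app:poly}.

\begin{proof}[Proof of Proposition~\ref{prop:leak}]
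Generate the interaction as in Lemma~\ref{lem:simulate}. Let the columns of $\bU$ be an orthonormal basis of $U$. Writing them as combinations of probes gives a matrix $\bQ(x,\beta)$ of symbols. Every set of rows of $\bU$ has operator norm at most $1$. For each $\beta\in\cB$, we check that $K^{p+1/2}\bQ(\cdot,\beta)$ satisfies the hypotheses of Proposition~\ref{prop:taylor}. Condition (a) is Lemma~\ref{lem:minors}.

For (b), let $x_j$ be a node of a fine scale $\theta$. Its multiplicity is $a\ge16\theta^{-2p}\ge16K$. By Fact~\ref{fact:gauss}, the corresponding rows of $\bGam$ have least singular value at least $\sqrt a/2$, simultaneously for all nodes with probability $1-o(1)$. Let a unit vector of $U$ have symbol $q$, with $\beta$ substituted. Gauss--Chebyshev quadrature on $K+1$ nodes is exact in degree $2K$, so
\[1\ge\frac a4\sum_{j=1}^{K+1}\norm{q(x_j)}^2=\frac{a(K+1)}{4\pi}\int_{-\theta}^\theta\frac{\norm{q(x)}^2}{\sqrt{\theta^2-x^2}}\,dx\ge K\theta^{-2p}\cdot\frac1\theta\int_{-\theta}^\theta\norm{q(x)}^2dx .\]
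Since $(K\theta)^{2p}\le(K\theta)^{2m}$, this gives (b).

For (c), let $\theta/2<|x|\le\theta$ with $\theta$ coarse, and apply Lemma~\ref{lem:goe} to that block of $\bF_\beta$. The matrix $\bQ(x,\beta)$ equals $\bPhi(x/\theta)$ times a set of rows of $\bU$, so $\bQ\bQ^\top\preceq\bPhi\bPhi^\top$. As $K^{2p+1}K^{-2m-2}\le1/K$, we get
\[\E\,\Upsilon(x)\le3+5K\theta^{2p}\le3+20Kx^2.\]
The integral in (c) thus has expectation $O(K)$. By Markov's inequality, for a large constant $C_2$, condition (c) holds for all $\beta\in\cB$ with probability at least $0.995$.

Now write $\bW_\beta:=\sqrt D\,\bQ(1/K,\beta)=\bT_\beta+\bR_\beta$, where $\bT_\beta$ comes from the terms of degree at most $m$ in $x$. Proposition~\ref{prop:taylor} gives
\[\norm{\bR_\beta}_2^2=O(D/K^{2p+1})=O(\log K).\]
By Lemma~\ref{lem:simulate}, $\bT_\beta$ is a polynomial in $\beta$ of degree at most $m-1$. In the even case this degree is even and $m=p$, so it is at most $p-2$. In both cases $\bT_\beta^\top\bT_\beta$ has degree at most $L$, and \eqref{eq:moments} gives
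\begin{equation}\label{eq:cancel}
\sum_{\beta}\sigma_\beta\bT_\beta^\top\bT_\beta=0 .
\end{equation}

Let $\bGam_\beta$ be the rows of $\bGam$ in the core of $\bF_\beta$, and let $\bX_\beta=\bGam_\beta^\top\bGam_\beta/D-\bI$. Since $\E\norm{\bX_\beta}_2^2=K(K+1)/D=o(1)$, we may assume $\norm{\bX_\beta}_2\le\frac12$ for all $\beta$. The rows of $\bU$ in this core are $\bGam_\beta\bW_\beta/\sqrt D$, so $\norm{\bW_\beta}_\infty\le\sqrt2$. By \eqref{eq:cancel}, the matrix $\bE=\bU^\top\bJ\bU$ equals $\bE_1+\bE_2$, where
\[\bE_1=\sum_\beta\sigma_\beta\big(\bW_\beta^\top\bX_\beta\bW_\beta+\bW_\beta^\top\bR_\beta+\bR_\beta^\top\bW_\beta\big),\qquad\bE_2=-\sum_\beta\sigma_\beta\bR_\beta^\top\bR_\beta .\]
Both $\norm{\bE_1}_2^2$ and $\norm{\bE_2}_1$ are $O(\log K)$. Finally, $\norm{\bE}_\infty\le\frac12$ gives $\norm{\bE}_2^2\le\norm{\bE}_2\norm{\bE_1}_2+\frac12\norm{\bE_2}_1$. Hence $\norm{\bE}_2^2\le\norm{\bE_1}_2^2+\norm{\bE_2}_1=O(\log K)$.
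\end{proof}

\section{Lower bounds for Schatten packing}\label{sec:lower}

By Proposition~\ref{prop:leak}, the projections of a planted and an ordinary column onto $U$ have polynomially bounded $\chi^2$-divergence. As in the detection of sparse mixtures \cite{Ing97}, polynomially many ordinary columns should then hide the planted ones. The next lemma confirms this when $U$ is adaptive and the columns can also be combined through right products. It is proved in Appendix~\ref{app:needle}.

\begin{lemma}\label{lem:needle}
Let $\bJ\in\R^{d\times d}$ be symmetric with $\norm{\bJ}_\infty\le\frac12$. Consider a procedure that makes at most $d$ adaptive products with each of $\bZ\in\R^{d\times n}$ and $\bZ^\top$. Suppose that on every input, the span $U$ of its probes satisfies $\norm{\bP_U\bJ\bP_U}_2^2\le\Lambda$. Replace $k\le n/2$ uniformly random columns of a Gaussian $\bZ$ by independent samples from $\Nor(0,\bI+\bJ)$. Then the law of the transcript changes by at most $O(k(e^\Lambda+d^2)n^{-1/4})$ in total variation.
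\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:even} and~\ref{thm:nonint}]
Let $\eps_p=\kappa/8$ and $\Lambda=C_3\log K$. Let $n$ be a fixed power of $K$, large enough that $d^2(e^\Lambda+d^2)n^{-1/4}=o(1)$. Suppose that an algorithm finds an $\eps_p$-solution with at most $K/10$ queries. We build a test that accesses $\bZ$ only through products.

The test draws $\bF$ and $\bO$ itself and simulates the algorithm. If the next probe would make $\norm{\bP_U\bJ\bP_U}_2^2$ exceed $\Lambda$, it stops and answers ``planted''. Otherwise it obtains the output $w$ and samples $\lceil40/\kappa\rceil$ independent indices from $w$. For each sampled $i\ge1$ it reads $z_i=\bZ e_i$. It answers ``planted'' exactly when one of these columns is cheap.

On the null instance, the test answers ``planted'' with probability at most $0.01+o(1)$, by Proposition~\ref{prop:leak} and Lemma~\ref{lem:gap}. On the planted instance, with probability at least $\frac23-o(1)$, the uninterrupted algorithm returns a point of value at most $(1+\frac\kappa8)(1-\frac\kappa2)\nu\le(1-\frac\kappa4)\nu$. In that event, the test either stops early or samples a cheap column with probability at least $1-e^{-5}$. So it answers ``planted'' with probability at least $0.6$. This contradicts Lemma~\ref{lem:needle} with $k=d^2$.

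If the algorithm estimates $\opt$, use the same stopping rule and compare the estimate with a threshold. This separates the two cases of Lemma~\ref{lem:gap}, because $(1+\frac\kappa8)^2(1-\frac\kappa2)<1-\frac\kappa8$.

Finally, $K=\Theta((d/\log d)^{1/(2p+1)})$. For an arbitrary large dimension, take the largest $K$ whose instance fits, and pad with zeros.
\end{proof}

\appendix

\section{Deferred proofs from Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume that $\eps$ is small, and it suffices to reach accuracy $O(\eps)$. If $\bA\succeq0$ and $v$ is a centered Gaussian vector, then the average of $O(\eps^{-2}\log\frac1\delta)$ copies of $v^\top\bA v$ is within a factor $1\pm\eps$ of its mean, with probability $1-\delta$. We take $\delta=(nd/\eps)^{-C}$ for a large constant $C$, and assume that all such estimates succeed.

First compute numbers $t_i\in[\Tr\bA_i,2\Tr\bA_i]$. If some $t_i$ is zero, we are done. Otherwise $\min_it_i/(2d)\le\opt\le\min_it_i$. We describe a routine that either fails or returns a point of value at most $1+4\eps$, and that does not fail when $\opt\le1-2\eps$. We run it on the matrices $\bA_i/\tau$ for all powers $\tau$ of $1+\eps$ between $\min_it_i/(2d)$ and $2\min_it_i$. The smallest successful $\tau$ gives both the solution and the estimate.

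\textbf{The iteration.} This part follows \cite[Section 4]{JLT20}. Let $\bM=d^{-1/p}\bI+\cA(w)$ and $f(w)=\norm{\bM}_p$, so that $\nabla_if=\ip{\bA_i}{\bM^{p-1}}/f^{p-1}$. Start from $w_i=1/(nt_i)$, where $f\le2$. If $\sum_iw_i\ge1/\eps$, return $w/\sum_iw_i$. Otherwise compute $\hat g_i\in(1\pm\eps)\nabla_if$, and multiply each $w_i$ by $1+\delta_i$, where $\delta_i=\max(0,1-\hat g_i)/p$.

Let $\bM_j=\sum_i\delta_i^jw_i\bA_i$ for $j=1,2$, and let $\bX=\bM^{-1/2}\bM_1\bM^{-1/2}\preceq\bI/p$. A Schur complement gives $\bM_1\bM^{-1}\bM_1\preceq\bM_2$. The Araki--Lieb--Thirring inequality holds for all real $p\ge1$, and yields
\[\Tr(\bM+\bM_1)^p\le\Tr\big(\bM^p(\bI+\bX)^p\big)\le\Tr\big(\bM^p(\bI+p\bX+p^2\bX^2)\big)\le f^p+p\ip{\bM^{p-1}}{\bM_1+p\bM_2}.\]
So $f$ grows by at most $\sum_i\delta_iw_i(1+p\delta_i)\nabla_if$. When $\delta_i>0$ we have $(1+p\delta_i)\nabla_if\le(1+2\eps)(2-\hat g_i)\hat g_i\le1+2\eps$. Hence $f(w)\le2+(1+2\eps)\sum_iw_i$ throughout. In particular, a returned point has value at most $1+4\eps$, and $f=O(1/\eps)$ whenever a gradient is needed.

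Suppose $w^*\in\Delta^n$ has value at most $1-2\eps$. By H\"older's inequality, $\sum_iw_i^*\hat g_i\le1-\eps$. So $\sum_iw_i^*\log w_i$ grows by at least $\eps/(2p)$ in each iteration. By Jensen's inequality it starts at $-\log(2nd)$ or more, and it stays below $\log(1/\eps)$ until the routine returns. We may therefore declare failure after $O(\eps^{-1}\log(nd/\eps))$ iterations.

\textbf{Sampling.} Let $v\sim\Nor(0,\bM^{p-1})$. The means of $v^\top\bA_iv$ and $v^\top\bM v$ are $\ip{\bA_i}{\bM^{p-1}}$ and $f^p$, so $O(\eps^{-2}\log(nd/\eps))$ samples give $\hat g$. Since $\ip{\bA}{\bM^{p-1}}\ge\norm{\bA}_\infty/d$ for every $\bA\succeq0$, a Euclidean error of $\eps/(100d)$ in each sample is harmless.

Let $g,g_1,\dots,g_n$ be independent standard Gaussian vectors. For odd $p$, use $v=\bM^{(p-1)/2}g$. For even $p$ with factored queries, use $v=\bM^{p/2-1}(d^{-1/(2p)}g+\sum_i\sqrt{w_i}\,\bB_ig_i)$. Each takes $O(1)$ queries.

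Otherwise write $(p-1)/2=j-\alpha$, with $j$ an integer and $\alpha\in(0,1)$. With $b=\bM^jg$, we need
\[\bM^{-\alpha}b=\frac{\sin\pi\alpha}{\pi}\int_0^\infty t^{-\alpha}(\bM+t\bI)^{-1}b\,dt .\]
After $s$ products we can compute, for every $t$, the best approximation to $(\bM+t\bI)^{-1}b$ from $\operatorname{span}(b,\dots,\bM^{s-1}b)$ in the norm defined by $\bM+t\bI$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\bM$. The relative error in that norm is at most $\max_i|P(\lambda_i)|$, for any polynomial $P$ of degree at most $s$ with $P(-t)=1$.

Take $P(\lambda)$ to be $\prod_{i\le k}\frac{\lambda_i-\lambda}{\lambda_i+t}$ times a Chebyshev polynomial for $[\lambda_d,\lambda_k]$, normalized at $-t$. This gives relative error $\eta$ with $s=k+O(\sqrt{\lambda_k/\lambda_d}\log\frac1\eta)$. The Euclidean error is then at most $\eta\norm{b}/(\lambda_d+t)$, which integrates to $\eta\norm{b}\lambda_d^{-\alpha}$. So $\eta=(nd/\eps)^{-O(1)}$ suffices. Finally, $\lambda_k\le fk^{-1/p}$ and $\lambda_d\ge d^{-1/p}$. Choosing $k=\lceil d^{1/(2p+1)}\rceil$ gives $s=O(d^{1/(2p+1)}\eps^{-1/2}\log(nd/\eps))$.
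\end{proof}

\section{Deferred proofs from Section~\ref{sec:poly}}\label{app:poly}

\subsection{Proof of Lemma~\ref{lem:goe}}

Let $\bG$ be the GOE matrix. At a given time, let $E$ be the space of known vectors, and let $V\subseteq E$ be the span of the vectors multiplied so far. Then $\bG V\subseteq E$ and $\dim E\le2K$. Initially symbols are unique, since $\bGam$ has full column rank.

A step on a vector of $V$ changes nothing. For any other step, we may subtract the component in $V$ and assume that it is applied to a unit vector $v\in E\cap V^\perp$. By Fact~\ref{fact:cond},
\begin{equation}\label{eq:step}
\bG v=\bP_V\bG v+\xi+\rho u .
\end{equation}
Here the first term is determined by the past, and $u\perp E$ is a unit vector. Given the past, $\xi\sim\Nor(0,\frac1N(\bP_{E\cap V^\perp}+vv^\top))$ and $N\rho^2\sim\chi^2_{N-\dim E}$ are independent. Almost surely $\rho>0$, so symbols remain unique.

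\textbf{The potential.} Fix $x\in[-1,1]$, and let $\bPhi$ be the current value of $\bPhi(x)$. For two matrices of the same shape with $K$ rows, define
\[\cE(\bX,\bW)=\bX\bX^\top+\bW\bW^\top-\tfrac x2(\bX\bW^\top+\bW\bX^\top)\succeq\tfrac12(\bX\bX^\top+\bW\bW^\top).\]
Expanding both sides shows that for all $a,b\in\R^K$,
\begin{equation}\label{eq:conserve}
\cE(xa-b,a)=\cE(a,b).
\end{equation}
Let $\bPhi_1=\bPhi\bP_{V^\perp}$ and $\bPhi_2=\bPhi\bP_V\bG\bP_{V^\perp}$. Both are determined by the past, and their rows lie in $E\cap V^\perp$. Set
\[\bS=\bI+\cE(\bPhi_1,\bPhi_2)+\tfrac1K\bPhi\bP_V\bPhi^\top .\]
Since $K\ge2$, we have $\bS\succeq\bI+\frac1K\bPhi\bPhi^\top$. Initially $\bS=\bI+(\bGam^\top\bGam)^{-1}$, so $\E\log\det\bS\le K/(N-K-1)\le1$. It remains to show that a step raises $\log\det\bS$ by at most $40K/N+2/K$ in expectation.

\textbf{One step.} Primes denote values after the step, and expectations are conditional on the past. Let $a=\bPhi_1v$, $b=\bPhi_2v$ and $y=xa-b$. We have $\bPhi'\bG v=xa$, so \eqref{eq:step} gives
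\[\bPhi'u=(y-\bPhi_1\xi)/\rho .\]
Put $\bar\bPhi_i=\bPhi_i(\bI-vv^\top)$ and $\bar\xi=(\bI-vv^\top)\xi$. Then
\[\bPhi_1'=\bar\bPhi_1+(\bPhi'u)u^\top,\qquad\bPhi_2'=\bar\bPhi_2+a\bar\xi^\top+\rho\,au^\top .\]
The form $\cE$ is additive over orthogonal row spaces. Hence
\begin{align*}
\cE(\bPhi_1,\bPhi_2)&=\cE(\bar\bPhi_1,\bar\bPhi_2)+\cE(a,b),\\
\cE(\bPhi_1',\bPhi_2')&=\cE(\bar\bPhi_1,\bar\bPhi_2+a\bar\xi^\top)+\cE(\bPhi'u,\rho a).
\end{align*}
We have $\E\xi=0$, $\E\xi\xi^\top\preceq\frac2N\bI$, and $\E\norm{\bar\xi}^2+\E\rho^2=(N-\dim V-1)/N\le1$. Also $\E\rho^{-2}=N/(N-\dim E-2)\le1+8K/N\le2$. Therefore
\[\E\,\cE(\bPhi_1',\bPhi_2')\preceq\cE(\bar\bPhi_1,\bar\bPhi_2)+\cE(y,a)+\frac{8K}Nyy^\top+\frac4N\bPhi_1\bPhi_1^\top .\]
The last term of $\bS$ grows by $aa^\top/K$. Using \eqref{eq:conserve}, we obtain
\[\E\bS'-\bS\preceq\frac{8K}Nyy^\top+\frac4N\bPhi_1\bPhi_1^\top+\frac1Kaa^\top .\]
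Now $yy^\top\preceq2(aa^\top+bb^\top)\preceq4\bS$ and $aa^\top\preceq\bPhi_1\bPhi_1^\top\preceq2\bS$. Thus $y^\top\bS^{-1}y\le4$, $a^\top\bS^{-1}a\le2$ and $\Tr(\bS^{-1}\bPhi_1\bPhi_1^\top)\le2K$. By concavity of $\log\det$,
\[\E\log\det\bS'-\log\det\bS\le\Tr\big(\bS^{-1}(\E\bS'-\bS)\big)\le\frac{32K}N+\frac{8K}N+\frac2K .\]
Summing over the $K$ steps proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:taylor}}

We use a form of the classical Poisson bound on the growth of a polynomial.

\begin{lemma}\label{lem:poisson}
Let $0<h\le\frac14$, and let $z\in\mathbb C$ satisfy $|z|\le h/2$. There is a probability measure $\omega$ on $[-1,1]$, with density $O\big(\frac{h}{(x^2+h^2)\sqrt{1-x^2}}\big)$, such that every nonzero complex polynomial $P$ satisfies
\[\log|P(z)|\le2h\deg P+\int\log|P|\,d\omega .\]
\end{lemma}
\begin{proof}
Write $z=\sin t_0$ with $|t_0|\le h$. Let $f(t)=P(\sin t)$ and $k=\deg P$. The functions $e^{\pm ikt}f(t)$ are bounded and analytic in the upper and lower half-planes, respectively. So for real $a$ and $b\ne0$, the Poisson inequality gives
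\[\log|f(a+ib)|\le k|b|+\int_\R\frac{|b|}{\pi((t-a)^2+b^2)}\log|f(t)|\,dt .\]
Average this over the disc $|a+ib-t_0|\le h$, on which $|a|,|b|\le2h$. By subharmonicity, the average of the left side is at least $\log|P(z)|$. Integrating over $a$ first shows that the averaged kernel is at most $2/(\pi h)$. For $|t|\ge4h$ it is also at most $8h/(\pi t^2)$. It is therefore a probability density of size $O(h/(t^2+h^2))$. Let $\omega$ be its image under $t\mapsto\sin t$. Summing over the preimages of $x$ gives the stated density bound.
\end{proof}

\begin{lemma}\label{lem:sv}
Let $\bQ$ be as in Proposition~\ref{prop:taylor}. Let $\bT_0$ be a polynomial matrix of degree at most $m$, with $\norm{\bT_0(x)}_\infty=O((1+K|x|)^m)$ on $[-1,1]$. Suppose that $\bR=\bQ-\bT_0$ is divisible by $x^j$, where $j\in\{0,m+1\}$. Then for complex $z$ with $|z|=1/K$, and for $1\le r\le\lceil\sqrt K\rceil$,
\[s_r(\bR(z))=O(r^{m-j}).\]
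\end{lemma}
\begin{proof}
Assume $s_r(\bR(z))>0$. Let $\bL_1$ and $\bL_2$ hold the top $r$ left and right singular vectors of $\bR(z)$, and let $P(x)=\det(\bL_1^*\bR(x)\bL_2)$. By (a) and Cauchy--Binet, all minors of $\bL_1^*\bQ\bL_2$ have degree at most $K$. Expanding the determinant of the difference gives $\deg P\le K+rm$. Also, $P$ is divisible by $x^{rj}$, and $|P(z)|\ge s_r(\bR(z))^r$.

Apply Lemma~\ref{lem:poisson} to $P(x)/(Kx)^{rj}$ with $h=2r/K$. Since $h\deg P=O(r)$,
\begin{equation}\label{eq:poisson}
\log s_r(\bR(z))\le O(1)+\frac1r\int\log|P|\,d\omega-j\int\log(K|x|)\,d\omega .
\end{equation}
The density bound gives $\int\big|\log(|x|/h)\big|\,d\omega=O(1)$. As $Kh=2r$, it follows that
\begin{equation}\label{eq:logs}
\int\log(K|x|)\,d\omega=\log r+O(1),\qquad\int\log(1+K|x|)\,d\omega\le\log r+O(1).
\end{equation}

\textbf{Fine scales.} Define $\psi$ by $\frac1r\norm{\bR(x)\bL_2}_2^2=(1+K|x|)^{2m}\psi(x)$. The inequality of arithmetic and geometric means, together with $\log\psi\le\psi$, gives
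\[\tfrac1r\log|P(x)|\le m\log(1+K|x|)+\tfrac12\psi(x).\]
Partition $[-\theta_0,\theta_0]$ into $I_{1/K}=[-1/K,1/K]$ and the sets $I_\theta=\{\theta/2<|x|\le\theta\}$ for the other fine scales. On $I_\theta$ we have $1+K|x|\ge K\theta/2$. So (b) and the bound on $\bT_0$ give $\int_{I_\theta}\psi\,dx=O(\theta)$. The density of $\omega$ on $I_\theta$ is $O(h/(\theta^2+h^2))$. Hence
\[\int_{|x|\le\theta_0}\psi\,d\omega=O\Big(\sum_\theta\frac{h\theta}{\theta^2+h^2}\Big)=O(1).\]

\textbf{Coarse scales.} For $\theta_0<|x|\le1$ and every $i$,
\[s_i(\bR(x))^2\le2s_i(\bQ(x))^2+O(K^{2m})\le O(K^{2m+2})\big(1+K^{-2m-2}s_i(\bQ(x))^2\big).\]
Since $|P(x)|\le\prod_{i\le r}s_i(\bR(x))$, we get $\frac1r\log|P(x)|\le O(\log K)+\Upsilon(x)/(2r)$. This region has $\omega$-measure $O(h/\theta_0)=O(K^{-1/2+1/(2p)})$, which is $O(1/\log K)$ because $p>1$. By (c), the integral of $\Upsilon$ over it with respect to $\omega$ is $O(hK)=O(r)$. So the region contributes at most $O(1)$.

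Together with \eqref{eq:logs}, the two regions give $\frac1r\int\log|P|\,d\omega\le m\log r+O(1)$. Substituting this and \eqref{eq:logs} in \eqref{eq:poisson} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:taylor}]
First apply Lemma~\ref{lem:sv} with $\bT_0=0$, $j=0$ and $r=1$. This gives $\norm{\bQ(z)}_\infty=O(1)$ on the circle $|z|=1/K$. By Cauchy's estimate, the coefficient of $x^i$ in $\bQ$ has operator norm $O(K^i)$. We may thus apply the lemma again with $\bT_0=\bT$ and $j=m+1$. It shows that the $r$th singular value of $\bQ(1/K)-\bT(1/K)$ is $O(1/r)$ for $r\le\lceil\sqrt K\rceil$. There are at most $K$ further nonzero singular values, each of size $O(K^{-1/2})$. The sum of the squares is $O(1)$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:lower}}\label{app:needle}

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
Plant the columns one at a time. At each stage, condition on the randomness of the procedure and on the positions and values of the columns already planted. What remains is a deterministic procedure on at least $n/2$ columns that satisfies the same hypotheses. It therefore suffices to treat $k=1$.

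Let $\ell$ be the density of $\Nor(0,\bI+\bJ)$ with respect to $\Nor(0,\bI)$. Let $\ell_U(z)$ be the corresponding density ratio for the projections onto $U$, evaluated at $\bP_Uz$. Let $\cT$ be the transcript. With all expectations taken for Gaussian $\bZ$, the total variation distance equals
\begin{equation}\label{eq:tv}
\E\Big(1-\frac1n\sum_{i=1}^n\E[\ell(z_i)\mid\cT]\Big)_+ .
\end{equation}

\textbf{The effect of right products.} Let $V$ be the span of the vectors to which $\bZ$ is applied. Given $\cT$, the vector $\bP_Uz_i$ is determined. By Fact~\ref{fact:cond}, $\bP_{U^\perp}z_i$ has law $\Nor(\mu_i,(1-h_i)\bI)$ on $U^\perp$, where
\[\mu_i=\bP_{U^\perp}\bZ\bP_Ve_i,\qquad h_i=\norm{\bP_Ve_i}^2 .\]
Let $\delta_i^2=h_i+\norm{\mu_i}^2$. Orthonormalize the right queries in order, to get $y_1,y_2,\dots$, and let $U_t\subseteq U$ be the span of the probes made before $y_t$. Then
\[\sum_i\norm{\mu_i}^2=\sum_t\norm{\bP_{U^\perp}\bZ y_t}^2\le\sum_t\norm{\bP_{U_t^\perp}\bZ y_t}^2.\]
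By Fact~\ref{fact:cond}, each term on the right has mean at most $d$. Since $\sum_ih_i\le d$, we obtain $\E\sum_i\delta_i^2\le2d^2$.

Suppose $\delta_i\le\frac12$. Let $g_i$ be the density of $\Nor(\mu_i,(1-h_i)\bI)$ with respect to the standard Gaussian on $U^\perp$. Then
\[\log g_i(\xi)\ge\frac{\norm{\xi}^2}2-\frac{(\norm{\xi}+\delta_i)^2}{2(1-\delta_i^2)}\ge-\delta_i(1+\norm{\xi}^2).\]
Let $\pi_i$ be the law of $\bP_{U^\perp}z$ given $\bP_Uz=\bP_Uz_i$, for $z\sim\Nor(0,\bI+\bJ)$. Since $\norm{\bJ}_\infty\le\frac12$, its mean has length at most $\norm{z_i}$ and its covariance is at most $\frac32\bI$. Factoring $\ell$ into its marginal and conditional parts gives
\[\E[\ell(z_i)\mid\cT]=\ell_U(z_i)\,\E_{\xi\sim\pi_i}g_i(\xi)\ge\ell_U(z_i)(1-\eta_i),\qquad\eta_i:=\delta_i(3d+\norm{z_i}^2).\]
The final bound also holds when $\delta_i>\frac12$, because then $\eta_i>1$. The left side is nonnegative, so for any $B>0$,
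\begin{equation}\label{eq:trunc}
\E[\ell(z_i)\mid\cT]\ge\min(\ell_U(z_i),B)-B\eta_i .
\end{equation}
By Cauchy--Schwarz, $\E\frac1n\sum_i\eta_i=O(d^2/\sqrt n)$.

\textbf{The effect of adaptive probes.} For a fixed subspace $U$ with $\norm{\bP_U\bJ\bP_U}_2^2\le\Lambda$, and for $z\sim\Nor(0,\bI)$,
\[\E_z\,\ell_U(z)^2=\det\big(\bI-(\bP_U\bJ\bP_U)^2\big)^{-1/2}\le e^\Lambda .\]
Hence $\E_z\min(\ell_U(z),B)\ge1-e^\Lambda/B$. As $U$ and $t$ vary, the sets $\{z:\ell_U(z)>t\}$ are each defined by one quadratic inequality in $d$ variables. They thus form a class of VC dimension $O(d^2)$. The uniform law of large numbers \cite[Section 8.3]{Ver18}, integrated over $t\in[0,B]$, gives
\[\E\sup_U\Big|\frac1n\sum_i\min(\ell_U(z_i),B)-\E_z\min(\ell_U(z),B)\Big|=O\Big(\frac{Bd}{\sqrt n}\Big).\]
The supremum covers the subspace chosen by the procedure. Combining these bounds with \eqref{eq:trunc} shows that \eqref{eq:tv} is at most $e^\Lambda/B+O(Bd^2/\sqrt n)$. Take $B=n^{1/4}$.
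\end{proof}

\end{document}
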